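# State-Constrained Optimization with the Fractional Laplacian: Square Integrable Multipliers below the Order 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking problems constrained by the Fractional Differential Equation (FDE) $\partial_t^\alpha y+(-\Delta)^{\beta/2}y=u$, with $0<\alpha\le1<\beta<2$, on a bounded $C^{1,1}$ domain of any dimension. The initial and exterior data vanish, the desired state is bounded, the control is unconstrained, and the state lies between constants $y_a<0<y_b$. We prove that the Lagrange multiplier of the state bounds belongs to $L^2$ when $\beta<5/4$. For every $\beta>5/4$ we construct a desired state for which it does not. For a sum of one-dimensional Riesz derivatives on a box, we obtain an $L^2$ multiplier when all spatial orders are sufficiently close to 1. Such a multiplier exists exactly when the dual iterates of the Alternating Direction Method of Multipliers (ADMM), posed in function space, stay bounded. The proofs rest on two results for the obstacle problem of $(-\Delta)^s$. For $1<s<3/2$, Lipschitz data give solutions in $H^{5/2-\varepsilon}_{\rm loc}$, and $5/2$ cannot be increased. For $1<s<2$, the $L^2$ norm of the data controls that of the multiplier if and only if $s<5/4$.

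## 1 Introduction

Fractional Differential Equations (FDEs) describe diffusion with memory and long jumps, and optimization problems governed by them often carry pointwise bounds on the state. Pougkakiotis, Pearson, Leveque and Gondzio [23] solve discretized problems of this kind by an Alternating Direction Method of Multipliers (ADMM). Their linear solves cost almost linearly in the grid size, but the number of outer iterations tends to grow under refinement. Related growth for active-set methods is studied in [22]. This raises a question about the continuous problem. ADMM updates the multiplier of the state bounds in the $L^2$ inner product, and its standard convergence bound contains the $L^2$ norm of the exact multiplier. Is that norm finite?

For second-order diffusion the answer is generally no. The multiplier is a measure [11], which typically has a singular part on the boundary of the active set [3], although it belongs to $H^{-1}$ under suitable assumptions [12]. The fractional theory in [1, 2] also works with measures.

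The difficulty appears when the control is eliminated. A state equation of order $\beta$ then becomes an obstacle problem of order $2\beta$. Up to order two, $L^2$ estimates follow from the maximum principle, as in Brezis and Stampacchia [7]. Above order two that principle fails. For $(-\Delta)^s$ with $1<s<2$, Danielli, Haj Ali and Petrosyan [14] proved $C^{1,1}_{\rm loc}$ and $H^{1+s}$ regularity, extending the biharmonic theory of [9, 15]. This only places the multiplier in the negative space $H^{1-s}$.

In this paper we answer the question for the problem

$$
\min_{y,u}\ \tfrac12\|y-\bar y\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2
\quad\text{s.t.}\quad \partial_t^\alpha y+Ay=u,\quad y_a\le y\le y_b\ \text{ in }Q, \tag{1.1}
$$

where $Q=\Omega\times(0,T)$ and the initial and exterior data vanish. Here $\partial_t^\alpha$ is the Caputo derivative of order $0<\alpha\le1$, $\gamma>0$, $\bar y$ is bounded, and $y_a<0<y_b$ are constants.

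- Let $A=(-\Delta)^{\beta/2}$ on a bounded $C^{1,1}$ domain. An $L^2$ multiplier always exists if $1<\beta<5/4$ (Theorem 4.1), and can fail to exist if $5/4<\beta<2$ (Theorem 5.2).
- Let $A$ be a sum of Riesz derivatives on a box, as in [23]. An $L^2$ multiplier exists if all spatial orders lie in $(1,\beta_*]$, where $\beta_*>1$ depends only on the dimension (Theorem 4.1). In one space dimension the two operators coincide, and the threshold is $5/4$.

Both results come from the obstacle problem for $(-\Delta)^s$. For $1<s<3/2$ and Lipschitz data, we raise the local regularity from $H^{1+s}$ to $H^{5/2-\varepsilon}$ (Theorem 3.2). For $1<s<5/4$, we show that $L^2$ data give solutions in $H^{2s}$, just as if there were no obstacle (Theorem 3.4). The numbers $5/2$ and $5/4$ are both optimal (Proposition 5.1).

Section 2 collects the tools that we quote, and Section 3 treats the obstacle problem. Section 4 applies these results to (1.1). Section 5 contains the counterexamples, Section 6 the consequences for ADMM, and Section 7 our conclusions.

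## 2 Notation and Theoretical Background

All functions are real. We write $\|\cdot\|$ for the $L^2$ norm, $\langle\cdot,\cdot\rangle$ for the associated pairing, and $\Lambda=(-\Delta)^{1/2}$ on $\mathbb R^d$. Throughout,

$$1<s<2,\qquad \sigma=s-1 .$$

The ball of radius $r$ about the origin is $B_r$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$. We put $\delta_hg=g(\cdot+h)-g$ and $\Delta_hg=g(\cdot+h)-2g+g(\cdot-h)$. Positive constants $c,C$ may change from line to line.

Away from the diagonal, the kernel of $\Lambda^{2s}$ is a *positive* multiple of $|x-x'|^{-d-2s}$. For a cutoff $\chi$ and $r>0$, the commutators $[\Lambda^r,\chi]$ and $[[\Lambda^r,\chi],\chi]$ have orders $r-1$ and $r-2$ on the Sobolev scale. In particular,

$$
\|\Lambda^s(\chi g)\|^2\le\langle\Lambda^{2s}g,\chi^2g\rangle+C\|g\|_{H^\sigma}^2,\qquad g\in H^s. \tag{2.1}
$$

For $\xi\in\mathbb R$ we have

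$$
|\xi|^{2\sigma}=c_\sigma\int_0^\infty\frac{2-2\cos r\xi}{r^{1+2\sigma}}\,dr,\qquad
|\xi|^{2s}=2s(2s-1)c_\sigma\int_0^\infty\frac{r^2\xi^2-2+2\cos r\xi}{r^{1+2s}}\,dr. \tag{2.2}
$$

The first identity defines $c_\sigma$, which is comparable to $\sigma$ for $\sigma\le1/4$. The second follows by two integrations by parts.

**Theorem 2.1** ([5, 6]).

1. If $0\le\tau<3/2$ and $g\in H^\tau(\mathbb R^d)$, then $\|\Lambda^\tau|g|\|\le C\|\Lambda^\tau g\|$.
2. If $\tau>0$, $2<q<\infty$ and $g\in H^\tau\cap L^\infty$, then $\|\Lambda^{2\tau/q}g\|_{L^q}\le C\|g\|_{H^\tau}^{2/q}\|g\|_{L^\infty}^{1-2/q}$.

The homogeneous form of the first inequality follows from the inhomogeneous one by dilation.

**Definition 2.2.** Let $U\subset\mathbb R^d$ be open. A function $v\in H^s_{\rm loc}(U)$ with $\int_{\mathbb R^d}|v|(1+|x|)^{-d-2s}<\infty$ is a *solution in $U$ with data $f$* if

$$
v\ge0,\qquad \mu:=\Lambda^{2s}v-f\ge0\quad\text{in }U,\qquad \langle\mu,\varphi v\rangle=0\quad\text{for all }\varphi\in C_c^\infty(U).
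$$

For $U=\mathbb R^d$, $v\in H^s$ and $f\in L^2$, this is the variational inequality $\langle\Lambda^{2s}v-f,z-v\rangle\ge0$ for all $0\le z\in H^s$.

If $\zeta$ is a cutoff in $U$, then $\zeta v$ is a solution in the interior of $\{\zeta=1\}$. It has the same $\mu$, and its data differ from $f$ by $\Lambda^{2s}((1-\zeta)v)$, which is smooth there. We call this operation *cutting off*.

## 3 A Regularity Theory for the Obstacle Problem

We first prove an inequality that replaces the maximum principle. We use it for Lipschitz data, and then reach $L^2$ data by comparing scales.

### 3.1 A nonlinear energy inequality

The next lemma lies between the chain rule ($s=1$) and an integration by parts familiar from thin-film equations ($s=2$; see [4]). It plays the role that the Stroock–Varopoulos inequality has for lower orders. Related higher-order inequalities are examined in [18], and the counting of level crossings recalls the functionals of [21].

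**Lemma 3.1.** Let $\Phi\in C^3(\mathbb R)$ be nondecreasing, with $\Phi(0)=0$ and $\Phi',\Phi'',\Phi'''$ bounded. Then, for $\psi\in H^s\cap C^1_c(\mathbb R^d)$,

$$
\langle\Lambda^{2s}\psi,\Phi(\psi)\rangle\ge\frac1{2s-1}\int(\Lambda^{2\sigma}\Phi')(\psi)\,|\nabla\psi|^{2s}\,dx,
$$

where $\Lambda^{2\sigma}$ acts on $\Phi'$ in one variable.

*Proof.* First let $d=1$, and fix $h>0$ and $a<b$. Let $X$ be the set of $x$ such that $a$ and $b$ both lie strictly between $\psi(x)$ and $\psi(x+h)$. If $x\in X$, then $[x,x+h]$ contains a component $I$ of $\{a<\psi<b\}$ whose endpoint values are $a$ and $b$. Each such $I$ accounts for a set of $x$ of measure at most $(h-|I|)_+$, and $\int_I|\psi'|\ge b-a$. Hence

$$
|X|\le\int_{\{a<\psi<b\}}\Big(\frac{h|\psi'|}{b-a}-1\Big)_+dx .
$$

For $p<q$ we have $(q-p)(\Phi(q)-\Phi(p))=\iint_{p<a<b<q}(\Phi'(a)+\Phi'(b))\,da\,db$. Integrating the bound for $|X|$ therefore gives

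$$
\int\delta_h\psi\;\delta_h\Phi(\psi)\,dx\le\iint_{r>0}\big(\Phi'(\psi+r)+\Phi'(\psi-r)\big)\,k(r,h|\psi'|)\,dr\,dx,
$$

where $k(r,H)=\int_r^\infty(H/\ell-1)_+\,d\ell$. Since $\int_0^\infty k(r,H)\,dr=H^2/2$, it follows that

$$
\int\big(h^2\psi'\,\Phi(\psi)'-\delta_h\psi\;\delta_h\Phi(\psi)\big)dx
\ge\iint_{r>0}\big(2\Phi'(\psi)-\Phi'(\psi+r)-\Phi'(\psi-r)\big)k(r,h|\psi'|)\,dr\,dx .
$$

We integrate this against $h^{-1-2s}dh$. For $r<H$ we have $k(r,H)=H\log(H/r)-H+r$, so

$$
\int_0^\infty k(r,h|\psi'|)\frac{dh}{h^{1+2s}}=\frac{|\psi'|^{2s}\,r^{-1-2\sigma}}{2s(2s-1)^2}.
$$

The second difference of $\Phi'$ is $O(\min(1,r^2))$, so Fubini's theorem applies on the right. On the left we use Plancherel's theorem, noting that $\Phi(\psi)\in H^s$. The identities (2.2) now give the claim.

For $d>1$, apply this result on almost every line parallel to a unit vector $e$, and average over $e$. The averages of $|e\cdot\xi|^{2s}$ and $|e\cdot\nabla\psi|^{2s}$ produce the same constant on both sides. ∎

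### 3.2 Lipschitz data

Fix a cutoff $\zeta_0$ in $B_4$ that equals 1 on $B_3$, and put

$$
[v]=\|\zeta_0v\|_{H^s}+\int|v|(1+|x|)^{-d-2s-1}dx .
$$

**Theorem 3.2.** Let $1<s<3/2$ and $t<5/2$. Every solution in $B_4$ with Lipschitz data $f$ satisfies

$$
\|v\|_{H^t(B_1)}+\|v\|_{C^{1,1/2}(\overline B_1)}\le C\big([v]+\|\nabla f\|_{L^\infty(B_4)}\big),\qquad C=C(d,s,t).
$$

Only the gradient of $f$ appears on the right, which is essential in Section 3.3. Steps 2 and 3 below are local versions of arguments in [9, 14, 15].

*Proof.* Normalize the bracket to be at most 1, and replace $v$ by $\zeta_0v$. Then $v\ge0$ on $\mathbb R^d$, $\|v\|_{H^s}\le1$, and $v$ is a solution in $B=B_2$ with $|\nabla f|\le C$.

We shall shrink $B$ finitely many times, always keeping $\overline B_1\subset B$. After each interior bound on a norm of $v$ we cut off, so that the bound holds on $\mathbb R^d$. This changes $f$ on the new ball by a function of $C^1$ norm at most $C$. From Step 2 on, $\chi$ denotes a cutoff in the current ball and all increments are small.

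*Step 1: we may assume $|f|\le C$.* Testing $f\le\Lambda^{2s}v$ with a cutoff gives $f\le C$. Suppose that $f\le-m$ on $B_2$. We show that $v=0$ on $B_1$ if $m$ exceeds a fixed constant, which proves the assertion.

For $x_0\in B_1$, the function $v_j(x)=4^{2sj}v(x_0+4^{-j}x)$ is a solution in $B_1$ with data at most $-m$. Take a cutoff $\chi$ in $B_{1/2}$ equal to 1 on $B_{1/4}$, and a cutoff $\tilde\chi$ in $B_1$ equal to 1 on $B_{3/4}$. Put $a_j=\|\tilde\chi v_j\|_{H^\sigma}$. Positivity of the off-diagonal kernel gives $\langle\Lambda^{2s}((1-\tilde\chi)v_j),\chi^2v_j\rangle\ge0$. Thus (2.1), with $g=\tilde\chi v_j$, yields

$$
m\|\chi^2v_j\|_{L^1}+\|\chi v_j\|_{H^s}^2\le Ca_j^2 .
$$

Since $L^1\subset H^{-d}$, interpolation gives, for some $\theta\in(0,1)$,

$$
a_{j+1}\le C\|\chi^2v_j\|_{H^\sigma}\le C\|\chi^2v_j\|_{L^1}^\theta\|\chi^2v_j\|_{H^s}^{1-\theta}\le C(a_j/m)^\theta a_j .
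$$

As $a_0\le C$, we get $a_j\to0$ for large $m$. Hence $v$ vanishes at each of its Lebesgue points in $B_1$.

*Step 2: $\|v\|_{H^{s+1}}\le C$.* Definition 2.2 implies $\langle\delta_h\mu,\chi^2\delta_hv\rangle\le0$. By (2.1),

$$
\|\chi\delta_hv\|_{H^s}^2\le C|h|\,\|\delta_hv\|+C\|\delta_hv\|_{H^\sigma}^2\le C|h|^2 .
$$

*Step 3: $\|\Delta v\|_{L^\infty}\le C$.* The function $w=\Delta v\in H^\sigma$ satisfies $\Lambda^{2\sigma}w=-f-\mu$ in $B$. For $0\le\varphi\in C_c^\infty(B)$ we have $\varphi\mu\in H^{-\sigma}$ and $\langle\mu,\varphi\Delta_hv\rangle\ge0$. Dividing by $|h|^2$ and passing to the limit in the coordinate directions gives $\langle\mu,\varphi w\rangle\ge0$.

Let $I=\Lambda^{-2\sigma}$, which is convolution with a positive multiple of $|x|^{2\sigma-d}$. Then

$$
w=g-I(\chi\mu),\qquad g=I\big((1-\chi)\Lambda^{2\sigma}w\big)-I(\chi f).
$$

On a ball $B'$ whose closure lies in the interior of $\{\chi=1\}$, the function $g$ is continuous and bounded by $C$. This representative of $w$ is therefore upper semicontinuous and bounded above on $B'$. Its mollifications converge in $H^\sigma$ and satisfy $\limsup w_\varepsilon\le w$ pointwise. Fatou's lemma gives $\int\varphi w\,d\mu\ge0$ for $0\le\varphi\in C^\infty_c(B')$. Thus $I(\chi\mu)\le C$ holds $\mu$-almost everywhere in $B'$, and by lower semicontinuity on all of $B'\cap\operatorname{supp}\mu$.

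Let $\mu'$ be the restriction of $\mu$ to a smaller closed ball. If $x'$ is a point of $\operatorname{supp}\mu'$ nearest to $x$, then $|x'-z|\le2|x-z|$ for all $z\in\operatorname{supp}\mu'$. Hence $I\mu'(x)\le2^dI\mu'(x')\le C$. The rest of $\chi\mu$ has bounded mass, so its potential is bounded on a still smaller ball.

This bounds $w$. By elliptic regularity, $\|v\|_{C^{1,\vartheta}}\le C_\vartheta$ for every $\vartheta<1$. In particular, $\mu$ is supported on $Z=\{v=0\}$, and $\nabla v=0$ on $Z$. We take $\vartheta>1/2$, as close to 1 as needed.

*Step 4: an estimate near the zeros of $\partial_ev$.* We claim that, after shrinking $B$,

$$
\int_{B\cap\{|\partial_ev|\le a\}}|\nabla\partial_ev|^{2s}dx\le Ca\qquad\text{for all }a>0,\ |e|=1. \tag{3.1}
$$

Let $\eta$ be an even cutoff on $\mathbb R$ equal to 1 on $[-1,1]$, and put $\eta_a=a^{-1}\eta(\cdot/a)$. Let $\Phi$ be the convolution of $\eta_a$ with $r\mapsto|r|^{2\sigma}\operatorname{sgn}r$. Because $2\sigma<1$, the function $\Phi$ satisfies the hypotheses of Lemma 3.1, and $\Lambda^{2\sigma}\Phi'=c\eta_a$. It is also Hölder continuous of order $2\sigma$, uniformly in $a$.

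Put $g=h^{-1}\delta_{he}v$, with $h>0$, and $\psi=\chi g$. Lemma 3.1 gives

$$
c\int\eta_a(\psi)|\nabla\psi|^{2s}\le h^{-1}\langle\delta_{he}f+\delta_{he}\mu,\chi\Phi(\psi)\rangle+\langle[\Lambda^{2s},\chi]g,\Phi(\psi)\rangle .
$$

We have $g\ge0$ on the support of $\mu$, and $g\le0$ on that of $\mu(\cdot+he)$. So the term containing $\delta_{he}\mu$ is nonpositive. The term containing $f$ is bounded. The commutator term is at most $C\|g\|_{H^s}\|\Phi(\psi)\|_{H^\sigma}$. Its first factor is bounded by Step 2. Its second factor is bounded because $\Phi(\psi)$ has compact support and is uniformly Hölder of order $2\sigma\vartheta>\sigma$. As $h\to0$ we have $g\to\partial_ev$ in $H^1$, and Fatou's lemma proves (3.1).

*Step 5: second differences.* Take a closed ball $B'\subset B$ containing $\operatorname{supp}\chi$ in its interior. Define the compact sets

$$
Z_a=\Big\{x\in Z\cap B':\max_{|r|\le2h}|\partial_ev(x+re)|\ge a\Big\},\qquad Z_a^*=Z_a+[-h,h]e .
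$$

They are empty for $a>Ch^\vartheta$. If $z\in Z_a^*$, then $|\partial_ev|$ takes both values $0$ and $a$ on $z+[-3h,3h]e$. For almost every such $z$, Hölder's inequality shows that the integral of $\mathbf 1_{\{|\partial_ev|\le a\}}|\partial_e^2v|^{2s}$ over this segment is at least $a^{2s}(6h)^{1-2s}$. Integrating in $z$ and using (3.1), we find

$$
|Z_a^*|\le Ch^{2s}a^{1-2s}. \tag{3.2}
$$

Now apply (2.1) to $g=\Delta_{he}v$. By Step 2, both $\|g\|_{H^\sigma}$ and $\|\Delta_{he}(\chi v)-\chi g\|_{H^s}$ are at most $Ch^2$. Also $|\langle\Delta_{he}f,\chi^2g\rangle|\le Ch^3$. At a point $x\in Z$,

$$
|\Delta_{he}(\chi^2g)(x)|\le C\sum_{|j|\le2}v(x+jhe)\le Ch\max_{|r|\le2h}|\partial_ev(x+re)| .
$$

Consequently,

$$
\|\Delta_{he}(\chi v)\|_{H^s}^2\le Ch^3+Ch\int_0^{Ch^\vartheta}\mu(Z_a)\,da. \tag{3.3}
$$

*Step 6: iteration.* Suppose that $\|v\|_{H^{2+\tau}}\le C$ for some $\tau\in[\sigma,1/2)$. Step 2 gives this for $\tau=\sigma$. Let $\nu=\chi_1\mu$, where the cutoff $\chi_1$ in $B$ equals 1 near $B'$. If the average of (3.3) over $e$ is $O(h^{2\kappa})$, then $\chi v\in H^{s+\kappa'}$ for every $\kappa'<\kappa$. There are two cases.

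If $\tau\le2\sigma$, then $\|\nu\|_{H^{-\theta}}\le C$ with $\theta=2\sigma-\tau<1/2$. Let $m_e$ be the uniform probability measure on $[-h,h]e$. Then

$$
\mu(Z_a)\le(\nu*m_e)(Z_a^*)\le\|\nu*m_e\|\,|Z_a^*|^{1/2}.
$$

Averaging over directions, as in Kaufman's proof of the projection theorem [16], gives

$$
\int_{|e|=1}\|\nu*m_e\|^2de\le C\int\frac{|\hat\nu(\xi)|^2}{1+h|\xi|}\,d\xi\le Ch^{-2\theta}.
$$

Since $s<3/2$, the function $a^{1/2-s}$ is integrable at zero. By (3.2), we may take $2\kappa=1+s+\vartheta(3/2-s)-\theta$, which tends to $5/2-\theta$ as $\vartheta\to1$. Thus $\tau$ may be replaced by any number below $1/4+\tau/2$.

If $\tau>2\sigma$, put $q=\tau/\sigma>2$. Theorem 2.1(2), applied to $w$, gives $\|\nu\|_{L^q}\le C$. Hence $\mu(Z_a)\le C|Z_a^*|^{1-1/q}$. The integral in (3.3) converges, because

$$
(2s-1)(1-1/q)<(1+2\sigma)(1-2\sigma)<1 .
$$

We may take $2\kappa$ arbitrarily close to $3-1/q$. Thus $\tau$ may be replaced by any number below $\frac12-\frac1q(\frac12-\tau)$.

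In both cases $1/2-\tau$ is at least halved, up to an arbitrarily small loss. After finitely many repetitions, $2+\tau\ge t$. ∎

### 3.3 Square integrable data

We approximate the data at each scale and compare the corresponding solutions, in the spirit of [10, 24]. Let $P_j$ be the Fourier projection onto $\{|\xi|\le2^j\}$. The point of the next estimate is the weight $|\xi|^t$ at low frequencies.

**Proposition 3.3.** Let $1<s<3/2$ and $2<t<5/2$. If $v\in H^s$ is a solution in $\mathbb R^d$ with data $f=P_0f\in L^2$, then

$$
\|\Lambda^tv\|\le CN,\qquad N:=\big\|\min(|\xi|^t,|\xi|^s)\,\hat v\big\|+\|\nabla f\|.
$$

*Proof.* Write $v^0=P_0v$ and $v^1=v-v^0$, so that $\|v^1\|_{H^s}+\|\Lambda^tv^0\|+\|\nabla^3v^0\|\le CN$. For $z\in\mathbb R^d$, let $\pi_z$ be the second-order Taylor polynomial of $v^0(z+\cdot)$ at zero, and let $|\pi_z|$ be the norm of its coefficient vector. Put

$$
r_z=v(z+\cdot)-\pi_z,\qquad E(z)=[r_z]+\|\nabla f\|_{L^\infty(z+B_4)} .
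$$

We have $\|E\|\le CN$. For the contribution of $v^1$, this follows from Plancherel's theorem and Young's inequality. For $f$, it follows from the Sobolev embedding, since $f=P_0f$. For $v^0$, use $2s+1>3$ and the Taylor estimate

$$
\big\|\nabla_x^k\big(v^0(z+x)-\pi_z(x)\big)\big\|_{L^2(dz)}\le C|x|^{3-k}\|\nabla^3v^0\|,\qquad k=0,1,2.
$$

Let $\operatorname{osc}g$ be the distance in $L^2(B_2)$ from $g$ to the affine functions. Splitting $g$ by $P_0$ in the same way shows that

$$
\int\big(\operatorname{osc}g(z+\cdot)\big)^2dz\le C\int\min(|\xi|^4,1)|\hat g|^2d\xi .
$$

Define $n(z)=\sum_i\operatorname{osc}|\partial_iv(z+\cdot)|$. Since $t-1<3/2$, Theorem 2.1(1) gives

$$
\|n\|\le C\|\nabla v^1\|+C\sum_i\big\|\Lambda^{t-1}|\partial_iv^0|\big\|\le CN .
$$

We claim that

$$
\|r_z\|_{H^t(B_{1/2})}\le C\big(E(z)+n(z)\big). \tag{3.4}
$$

By Theorem 3.2, $v$ is continuously differentiable and

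$$
\|r_z\|_{H^t(B_1)}+\|r_z\|_{C^{1,1/2}(\overline B_1)}\le C\big(E(z)+|\pi_z|\big). \tag{3.5}
$$

Suppose first that $v>0$ on $z+B_1$. Since $\Lambda^{2s}$ annihilates quadratic polynomials, $\Lambda^{2s}r_z=f(z+\cdot)$ in $B_1$. Thus $|\Lambda^{2s}\nabla(\zeta_0r_z)|\le CE(z)$ there. Interior regularity for the linear equation bounds $r_z$ in $H^{2s+1}(B_{1/2})$ by $CE(z)$, and (3.4) follows.

Otherwise $v$ and $\nabla v$ vanish at $z+x_0$ for some $x_0\in B_1$. Interpolating (3.5) with $\|r_z\|_{L^2(B_1)}\le E(z)$ gives, for any $\varepsilon>0$,

$$
|\pi_z(x_0)|+|\nabla\pi_z(x_0)|\le\varepsilon|\pi_z|+C_\varepsilon E(z).
$$

If $\ell$ is affine, then $|\ell-\ell(x_0)|$ has a crease through $x_0$, and compactness gives $\operatorname{osc}|\ell-\ell(x_0)|\ge c|\nabla\ell|$. Hence $|\nabla\ell|\le C(|\ell(x_0)|+\operatorname{osc}|\ell|)$. Taking $\ell=\partial_i\pi_z$, we obtain

$$
|\pi_z|\le C\big(|\pi_z(x_0)|+|\nabla\pi_z(x_0)|+n(z)+E(z)\big).
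$$

For small $\varepsilon$ this gives $|\pi_z|\le C(E(z)+n(z))$, and (3.5) implies (3.4).

Third differences annihilate $\pi_z$. So (3.4) yields

$$
\int_{|h|<1/12}\|\delta_h^3v\|_{L^2(z+B_{1/4})}^2\frac{dh}{|h|^{d+2t}}\le C\big(E(z)+n(z)\big)^2 .
$$

Integration in $z$ gives $\|\Lambda^tv^1\|\le CN$, as required. ∎

**Theorem 3.4.** Let $1<s<5/4$. Every solution $v\in H^s$ in $\mathbb R^d$ with data $f\in L^2$ satisfies

$$
\|\Lambda^{2s}v\|+\|\mu\|\le C(d,s)\|f\|. \tag{3.6}
$$

*Proof.* Choose $t$ with $2s<t<5/2$. For $F\in H^{-s}$, let $\mathcal TF$ minimize

$$
\tfrac12\|\Lambda^sz\|^2+\tfrac12\|P_0z\|^2-\langle F,z\rangle\quad\text{over }0\le z\in H^s .
$$

The map $\mathcal T:H^{-s}\to H^s$ is Lipschitz, and $\mathcal T0=0$. Take $F=f+P_0v$, so that $v=\mathcal TF$. For $j\ge0$, the function $v_j=\mathcal TP_jF$ is a solution with data $f_j=P_jF-P_0v_j$. Summing geometric series in Fourier space gives

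$$
\sum_{j\ge0}\varepsilon_j^2\le C\|F\|^2,\qquad\text{where }\ \varepsilon_j=2^{sj}\|v-v_j\|_{H^s}+2^{-j}\|\nabla f_j\| .
$$

Define $N_j(g)=2^{2sj}\|\min(|2^{-j}\xi|^t,|2^{-j}\xi|^s)\hat g\|$. Note that $N_j(g)\le2^{sj}\|g\|_{H^s}$. Proposition 3.3, applied to $v_j(2^{-j}\cdot)$, gives

$$
2^{(2s-t)j}\|\Lambda^tv_j\|\le C\big(N_j(v_j)+2^{-j}\|\nabla f_j\|\big)\le C\big(N_j(v)+\varepsilon_j\big).
$$

Writing $v=v_j+(v-v_j)$, we deduce that

$$
N_{j+m}(v)\le C2^{-(t-2s)m}N_j(v)+C_m\varepsilon_j .
$$

Fix $m$ so that the first coefficient is at most $1/2$. Squaring and summing over finite ranges of $j$ shows that $\sum_{j\ge0}N_j(v)^2\le C\|F\|^2$. This sum controls $\|\Lambda^{2s}(v-P_0v)\|^2$. Hence $\|\Lambda^{2s}v\|\le C(\|f\|+\|v\|)$. Applying this to $v(R\,\cdot)$ and letting $R\to\infty$ removes the last term. ∎

### 3.4 Sums of Riesz derivatives

For the coordinatewise operator of [23] we use a perturbation argument. Theorem 3.4 supplies the regularity needed to justify it.

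**Lemma 3.5.** If $1<s\le9/8$ and $0\le v\in H^{2s}(\mathbb R)$, then

$$
\|\Lambda^{2s}v\|_{L^2(\{v=0\})}\le C\sqrt\sigma\,\|\Lambda^{2s}v\|,
$$

with an absolute constant $C$.

*Proof.* We may assume that $Z=\{v=0\}$ is nonempty. Put $\varrho=\operatorname{dist}(\cdot,Z)$ and $w=v''$. We have $v'=0$ on $Z$, and hence $w=0$ almost everywhere on $Z$. By (2.2), for almost every $x\in Z$,

$$
\Lambda^{2s}v(x)=2s(2s-1)c_\sigma\int v(z)|x-z|^{-1-2s}dz .
$$

For $g\in L^2(Z)$ and $z\notin Z$, we have $\int_Z|g(x)||x-z|^{-1-2s}dx\le C\varrho(z)^{-2s}Mg(z)$, where $M$ is the Hardy–Littlewood maximal operator. By duality,

$$
\|\Lambda^{2s}v\|_{L^2(Z)}\le C\sigma\|v\varrho^{-2s}\|_{L^2(\mathbb R\setminus Z)}. \tag{3.7}
$$

Consider a component of $\mathbb R\setminus Z$ and one of its finite endpoints. Choose coordinates so that these are $(0,\ell)$ and $0$, with $\ell\le\infty$. The function $m(x)=v'(x)/x$ tends to zero at $\ell$, and $xm'(x)=x^{-1}\int_0^x(w(x)-w(z))\,dz$. The two classical Hardy inequalities, and $4\sigma\le1/2$, give

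$$
\int_0^\ell\frac{v^2}{x^{4s}}\le\int_0^\ell\frac{m^2}{x^{4\sigma}}\le16\int_0^\ell\frac{(xm')^2}{x^{4\sigma}}\le16\int_0^\ell\!\!\int_0^\ell\frac{|w(x)-w(z)|^2}{|x-z|^{1+4\sigma}}\,dz\,dx .
$$

Summing over components and endpoints, and using (2.2), we find $\|v\varrho^{-2s}\|^2\le C\sigma^{-1}\|\Lambda^{2\sigma}w\|^2$. Inserting this in (3.7) proves the lemma. ∎

**Theorem 3.6.** There is $\beta_*=\beta_*(d)\in(1,17/16]$ with the following property. Let $\mathbb A$ be the Fourier multiplier with symbol $\sum_i|\xi_i|^{\beta_i}$, where $1<\beta_i\le\beta_*$. Suppose that $f\in L^2$, that $0\le v\in\operatorname{dom}\mathbb A$, and that

$$
\langle\mathbb Av,\mathbb A(z-v)\rangle\ge\langle f,z-v\rangle\qquad\text{for all }0\le z\in\operatorname{dom}\mathbb A .
$$

Then $\|\mathbb A^2v\|\le C(\|f\|+\|v\|)$.

*Proof.* Put $s=2\beta_*-1\le9/8$, $F=f+v$ and $L=\varepsilon\Lambda^{2s}+\mathbb A^2+1$. Let $v_\varepsilon$ minimize $\frac12\langle Lz,z\rangle-\langle F,z\rangle$ over $0\le z\in H^s$.

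The solution map is Lipschitz from $H^{-s}$ to $H^s$ and commutes with translations. Hence $v_\varepsilon\in H^{s+1}=H^{2\beta_*}$, and $\mathbb A^2v_\varepsilon\in L^2$. Theorem 3.4 now gives $v_\varepsilon\in H^{2s}$. So $\mu=Lv_\varepsilon-F$ belongs to $L^2$ and vanishes almost everywhere on $\{v_\varepsilon>0\}$.

Let $L_0$ have symbol $1+\sum_i(\varepsilon|\xi_i|^{2s}+|\xi_i|^{2\beta_i})$. Then $L\le dL_0$, and each of the $2d+1$ terms of $L_0$ is at most $L$. Lemma 3.5, applied on almost every coordinate line, gives

$$
\langle\mu,L_0v_\varepsilon\rangle\le Cd\sqrt{s-1}\,\|\mu\|\,\|Lv_\varepsilon\| .
$$

Therefore

$$
d^{-1}\|Lv_\varepsilon\|^2\le\langle F+\mu,L_0v_\varepsilon\rangle\le Cd\,\|F\|\,\|Lv_\varepsilon\|+Cd\sqrt{s-1}\,\|Lv_\varepsilon\|^2,
$$

with $C$ absolute. If $\beta_*$ is close enough to 1, the last term is absorbed, and $\|\mathbb A^2v_\varepsilon\|\le C(d)\|F\|$.

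Nonnegative $H^s$ functions are dense in the nonnegative cone of $\operatorname{dom}\mathbb A$. So every weak limit of $v_\varepsilon$, as $\varepsilon\to0$, minimizes the functional with $\varepsilon=0$. That minimizer is $v$, and the bound passes to the limit. ∎

## 4 The FDE-Constrained Optimization Model

We now specify problem (1.1) and reduce it, at almost every time, to the obstacle problems above.

**Assumption 1.** We have $0<\alpha\le1$, $\gamma>0$, $\bar y\in L^\infty(Q)$, and constants $y_a<0<y_b$. The domain $\Omega\subset\mathbb R^d$ and the Fourier multiplier $\mathbb A$ satisfy one of the following:

- (I) $\Omega$ is a bounded $C^{1,1}$ domain, and $\mathbb A=\Lambda^\beta$ with $1<\beta<2$.
- (II) $\Omega$ is a product of bounded intervals, and $\mathbb A$ has symbol $\sum_i|\xi_i|^{\beta_i}$ with $1<\beta_i<2$.

Functions on $\Omega$ are extended by zero. Let $V$ be the closure of $C_c^\infty(\Omega)$ in the norm $\|\mathbb A^{1/2}\cdot\|$, and let $A$ be the associated positive definite self-adjoint operator in $L^2(\Omega)$. The semigroup $e^{-rA}$ is sub-Markovian. Its kernel $p_r$ is continuous on $\mathbb R^d\times\mathbb R^d$, vanishes outside $\Omega\times\Omega$, and is at most $Ce^{-cr}$ for $r\ge1$; see [13]. In case (II) it is a product of one-dimensional kernels.

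It is convenient to work on $Q_\infty=\Omega\times(0,\infty)$. The Caputo derivative $\mathcal C$ with zero initial value is the Fourier multiplier $(i\tau)^\alpha$, acting on $H^\alpha(\mathbb R)$ functions that vanish for $t<0$. The operator $e^{-r\mathcal C}$ is convolution with a probability measure on $[0,\infty)$. Thus $\mathcal C$ and $\mathcal C^*$ are accretive. By Plancherel's theorem,

$$
\|\mathcal C^*z\|\le\|\mathcal Cz\|=\big\||\tau|^\alpha\hat z\big\|,\qquad z\in\operatorname{dom}\mathcal C. \tag{4.1}
$$

Since $\alpha\le1$, the form $\|\mathcal Cz\|^2$ is a Dirichlet form. So $\mathcal B=\mathcal C^*\mathcal C$ has sub-Markovian resolvents.

Put $D=\mathcal C+A$ on $\operatorname{dom}\mathcal C\cap\operatorname{dom}A$. It is closed, because $\|Dz\|^2\ge\|\mathcal Cz\|^2+\|Az\|^2$, and

$$
D^{-1}=\int_0^\infty e^{-rA}e^{-r\mathcal C}\,dr. \tag{4.2}
$$

The control-to-state map $S$ extends $u\in L^2(Q)$ by zero, applies $D^{-1}$, and restricts to $Q$. The zero control is feasible, so (1.1) has a unique solution $(y,u)$.

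A function with values in $[y_a,y_b]$ is called *admissible*. For admissible $z$, we write $\lambda\in\mathcal N(z)$ if, almost everywhere, $\lambda\ge0$ on $\{z=y_b\}$, $\lambda\le0$ on $\{z=y_a\}$, and $\lambda=0$ elsewhere. An *$L^2$ multiplier* is a function $\lambda\in L^2(Q)$ with

$$
\gamma u+S^*(y-\bar y+\lambda)=0,\qquad\lambda\in\mathcal N(y). \tag{4.3}
$$

There is at most one, since the range of $S$ contains $C_c^\infty(Q)$.

**Theorem 4.1.** Let Assumption 1 hold, with $\beta<5/4$ in case (I), or $\max_i\beta_i\le\beta_*(d)$ in case (II). Then problem (1.1) has an $L^2$ multiplier.

We prepare the proof by extending the problem to $Q_\infty$. Extend any feasible control by zero, and let $z$ be its state. The function $g=(z-y_b)_+$ vanishes for $t<T$, so $\langle Dz,g\rangle=0$. On the other hand, $e^{-rD}z\le e^{-rD}g+y_b$ implies

$$
\langle z-e^{-rD}z,g\rangle\ge(1-e^{-cr})\|g\|^2 .
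$$

Dividing by $r$ and letting $r\to0$ gives $g=0$. The lower bound is treated in the same way, so $z$ is admissible on $Q_\infty$.

By causality, the extended optimal pair remains optimal when the control cost and the bounds are imposed on all of $Q_\infty$. With $f=\gamma^{-1}\mathbf 1_{\{t<T\}}(\bar y-y)\in L^2\cap L^\infty$, this says that

$$
\langle Dy,D(z-y)\rangle\ge\langle f,z-y\rangle\qquad\text{for all admissible }z\in\operatorname{dom}D. \tag{4.4}
$$

**Lemma 4.2.** The control $u$ is bounded. For almost all $t$, the functions $y(\cdot,t)$ have a common modulus of continuity on $\mathbb R^d$.

*Proof.* We use a Lavrentiev regularization [20]. By (4.4), $y$ minimizes $J_0(z)=\frac12\|Dz\|^2-\langle f,z\rangle$ over admissible $z$. Put $R=(1+\varepsilon D)^{-1}$, and let $z_\varepsilon$ minimize $J_0(Rz)$ over admissible $z\in L^2$. Set

$$
y_\varepsilon=Rz_\varepsilon,\qquad u_\varepsilon=Dy_\varepsilon=(z_\varepsilon-y_\varepsilon)/\varepsilon .
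$$

As $R$ is sub-Markovian, $y_\varepsilon$ is admissible. Since $J_0(y_\varepsilon)\le J_0(Ry)\to J_0(y)$, strong convexity gives $u_\varepsilon\to u$ in $L^2$.

The optimality condition is $u_\varepsilon+\varepsilon\eta=R^*(u_\varepsilon+\varepsilon f)$, with $\eta\in\mathcal N(z_\varepsilon)$. Where $\eta>0$ we have $z_\varepsilon=y_b\ge y_\varepsilon$, so $u_\varepsilon\ge0$. Similarly, $u_\varepsilon\le0$ where $\eta<0$. Hence $|u_\varepsilon|\le R^*|u_\varepsilon|+\varepsilon R^*|f|$. Since $\|R^*\|<1$, iteration gives

$$
|u_\varepsilon|\le(D^*)^{-1}|f|\le C\|f\|_{L^\infty}.
$$

Thus $u$ is bounded. By (4.2),

$$
|y(x,t)-y(x',t)|\le\|u\|_{L^\infty}\int_0^\infty\|p_r(x,\cdot)-p_r(x',\cdot)\|_{L^1}\,dr .
$$

By dominated convergence, the right side tends to zero uniformly as $|x-x'|\to0$. ∎

**Lemma 4.3.** We have $\|\mathcal By\|+\|\mathcal CAy\|+\|\mathcal C^*Ay\|\le4\|f\|$.

*Proof.* Following [7], we test (4.4) with the admissible function $z=(1+\varepsilon\mathcal B)^{-1}y$. Since $y-z=\varepsilon\mathcal Bz$, we obtain $\langle Dz,D\mathcal Bz\rangle\le\langle f,\mathcal Bz\rangle$. The left side equals

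$$
\|\mathcal Bz\|^2+\|\mathcal CAz\|^2+\langle A^{1/2}\mathcal Cz,\mathcal C^*A^{1/2}\mathcal Cz\rangle+\langle\mathcal C^*Az,\mathcal Bz\rangle .
$$

The third term is nonnegative. By (4.1), the fourth is at least $-\|\mathcal CAz\|\,\|\mathcal Bz\|$. Hence $\|\mathcal Bz\|^2+\|\mathcal CAz\|^2\le2\|f\|\,\|\mathcal Bz\|$, which gives $\|\mathcal Bz\|\le2\|f\|$ and $\|\mathcal CAz\|\le\|f\|$. Let $\varepsilon\to0$ and use (4.1) once more. ∎

**Lemma 4.4.** Suppose that all spatial orders are at most $4/3$. Let $\chi(x)=\prod_i\chi_i(x_i)$ be a cutoff in $\Omega$, and put $K=[\mathbb A,\chi]$. Then

$$
\|Kz\|\le C\|A^{1/2}z\|,\qquad\|\mathbb A(\chi z)\|\le C\|Az\|,\qquad\|\mathbb AKz\|\le C\|A^{3/2}z\| .
$$

*Proof.* In case (I) we have $\|Kz\|_{H^{1-\beta/2}}\le C\|A^{1/2}z\|$ and $\mathbb A(\chi z)=\chi Az+Kz$. This proves the first two bounds. Since $\beta-1\le1-\beta/2\le\beta/2$, the same identity gives $\|\zeta z\|_{H^{2\beta-1}}\le C\|A^{3/2}z\|$ for any cutoff $\zeta$ in $\Omega$. Choose $\zeta=1$ near $\operatorname{supp}\chi$, and write

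$$
Kz=K(\zeta z)-\chi\mathbb A((1-\zeta)z).
$$

The first term is bounded in $H^\beta$, and the second is smooth with compact support. This gives the third bound.

In case (II), $A=\sum_iA_i$ is a sum of commuting positive operators, and $K=\sum_iK_i\prod_{j\ne i}\chi_j$. Apply the one-dimensional bounds in each variable. The resulting norms $\|A_i^{1/2}z\|$, $\|A_iz\|$ and $\|A_jA_i^{1/2}z\|$ are bounded by those of the corresponding powers of $A$. ∎

**Proposition 4.5.** Let the orders be as in Theorem 4.1. Let $Y\in\operatorname{dom}A$ be admissible, with modulus of continuity $\omega$ on $\mathbb R^d$, and let $F\in L^2(\Omega)$. Suppose that

$$
\langle AY,A(z-Y)\rangle\ge\langle F,z-Y\rangle\qquad\text{for all admissible }z\in\operatorname{dom}A. \tag{4.5}
$$

Then $\|A^2Y\|\le C\|F\|$ and $F-A^2Y\in\mathcal N(Y)$. The constant depends on $Y$ only through $\omega$.

*Proof.* Testing with $z=(1+\varepsilon A)^{-1}Y$ gives $\|A^{3/2}z\|^2\le\langle F,Az\rangle$. Hence $\|A^{3/2}Y\|\le C\|F\|$, and $\eta=F-A^2Y\in V'$ is a distribution on $\Omega$. By (4.5), $\eta\le0$ on the open set $\{Y<y_b\}$, and $\eta\ge0$ on $\{Y>y_a\}$.

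Because $Y$ vanishes outside $\Omega$, its contact set lies in a compact subset of $\Omega$ determined by $\omega$. Cover this subset by finitely many open cubes. Choose them so small that their closed doubles lie in $\Omega$, and that $Y$ oscillates by less than $y_b-y_a$ on each double. The cubes depend only on $\omega$ and the fixed data.

On a given double, one of the bounds is not attained, say the upper one. Let $\chi$ be a product cutoff in the double that equals 1 on the cube, and put $v=\chi(Y-y_a)\ge0$. Then

$$
\mathbb A^2v=\tilde F-\chi\eta,\qquad\tilde F=\chi F+KAY+\mathbb AKY-y_a\mathbb A^2\chi .
$$

Lemma 4.4 gives $v\in\operatorname{dom}\mathbb A$ and $\|\tilde F\|+\|v\|\le C(\|F\|+1)$. The nonnegative measure $-\chi\eta$ is supported where the continuous function $v$ vanishes. By mollification, $\langle\chi\eta,v\rangle=0$. Thus Theorem 3.4 with $s=\beta$, or Theorem 3.6, gives $\|\chi\eta\|\le C(\|F\|+1)$. If instead the lower bound is not attained, we use $v=\chi(y_b-Y)$.

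If the contact set is empty, then $\eta=0$. Otherwise the modulus of continuity gives $1\le C\|Y\|\le C\|F\|$. In either case $\|\eta\|\le C\|F\|$, and the conclusions follow. ∎

*Proof of Theorem 4.1.* By Lemma 4.3, $F=f-\mathcal By-\mathcal CAy-\mathcal C^*Ay$ belongs to $L^2(Q_\infty)$, and

$$
\langle Dy,D\varphi\rangle=\langle Ay,A\varphi\rangle+\langle f-F,\varphi\rangle,\qquad\varphi\in\operatorname{dom}D .
$$

Test (4.4) with $y+\theta(t)(z-y)$. Here $\theta$ is a cutoff in $(0,\infty)$, and $z$ ranges over a countable dense set of admissible elements of $\operatorname{dom}A$. It follows that $y(\cdot,t)$ satisfies (4.5) with data $F(\cdot,t)$ for almost every $t$.

Lemma 4.2 and Proposition 4.5 now show that $\eta=F-A^2y$ belongs to $L^2(Q_\infty)$ and to $\mathcal N(y)$. Moreover, $D^*u=f-\eta$. Since $u$ and $f$ vanish for $t>T$, causality gives $\eta=0$ there. Hence $\lambda=\gamma\eta$ satisfies (4.3). ∎

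## 5 Sharpness of the Threshold

The obstruction is a thin active set. A contact layer of width $\ell$ can carry a multiplier of height $\ell^{2-2s}$ while the data stay bounded. The squared $L^2$ norm of that multiplier is of order $\ell^{5-4s}$.

**Proposition 5.1.** Let $1<s<2$ and let $B\subset\mathbb R^d$ be a ball. There is a solution $v\in W^{2,\infty}$ in $\mathbb R^d$, with $f\in L^2\cap L^\infty$ and $\mu\in L^1$, such that $v$ and $\mu$ are supported in $B$ and the following hold.

1. If $s>5/4$, then $\mu\notin L^2$.
2. If $s<3/2$, then $f$ is Lipschitz and $v\notin H^t$ for every $t>5/2$.

In addition, the estimate (3.6) fails for $s=5/4$.

*Proof.* First let $s<3/2$, and put $m_\ell(x)=(\ell^2-x^2)^{-\sigma}\mathbf 1_{\{|x|<\ell\}}$ on $\mathbb R$. The function $m_1$ is a Riesz equilibrium density: $\Lambda^{-2\sigma}m_1$ equals a constant $c_0$ on $[-1,1]$, and decreases to zero outside [17, Chapter II]. Put $W=c_0-\Lambda^{-2\sigma}m_1\ge0$. Define $U_\ell$ by $U_\ell''=W(\cdot/\ell)$ and $U_\ell(0)=U_\ell'(0)=0$. Then $U_\ell\ge0$, it vanishes on $[-\ell,\ell]$, and $\Lambda^{2s}U_\ell=m_\ell$.

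Let $\chi$ be a cutoff in $(-1,1)$ equal to 1 on $[-\frac12,\frac12]$, and let $\ell<1/4$. The function $((1-\chi)U_\ell)''$ and each of its derivatives are bounded uniformly in $\ell$. So $g_\ell=\Lambda^{2s}(\chi U_\ell)-m_\ell$ is bounded in $W^{1,\infty}$. Also, $(\chi U_\ell)''$ has uniformly bounded variation, so the Fourier transform of $\chi U_\ell$ is $O((1+|\xi_1|)^{-3})$.

Put $v_\ell(x)=(\chi U_\ell)(x_1)\eta(x')$, where $\eta$ is a nonzero cutoff in the remaining variables. We have

$$
0\le|\xi|^{2s}-|\xi_1|^{2s}\le s|\xi|^{2\sigma}|\xi'|^2. \tag{5.1}
$$

Since $2\sigma<1$, Fourier inversion gives $\Lambda^{2s}v_\ell=m_\ell\eta+f_\ell$, with $f_\ell$ bounded in $W^{1,\infty}$. The norms $\|v_\ell\|_{W^{2,\infty}}$ and $\|m_\ell\|_{L^1}$ are also bounded, whereas $\|m_\ell\|^2=c\ell^{5-4s}$. For $t>5/2$ we have $\|v_\ell\|_{H^t}\to\infty$ as $\ell\to0$. Indeed, $H^{t-2}(\mathbb R)$ embeds in a Hölder space, while $U_\ell''(2\ell)-U_\ell''(0)=W(2)>0$.

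Place rescaled copies of $v_{\ell_j}$ in balls with disjoint closures inside a compact subset of $B$, each isolated from the others by a cutoff. Choose positive amplitudes so small that the series for $v$, $f$ and $\mu$ converge in $W^{2,\infty}$, $W^{1,\infty}$ and $L^1$, whatever the $\ell_j$. Then choose $\ell_j$ so small that the $j$th copy forces $\|v\|_{H^{5/2+1/j}}\ge j$ and, if $s>5/4$, also $\|\mu\|\ge j$. The supports are disjoint, so the sum is a solution. Its data decay like $|x|^{-d-2s}$ and hence belong to $L^2$.

For $3/2\le s<2$, use the single profile $U=x_+^{1+s}$. The classical identity $\Lambda^{2\sigma}x_+^\sigma=-c|x|^{-\sigma}\mathbf 1_{\{x<0\}}$ shows that $\Lambda^{2s}U$ is a positive multiple of $|x|^{-\sigma}\mathbf 1_{\{x<0\}}$. This function is locally integrable but not locally square integrable. Cutting off and using (5.1) as before gives a solution with $\mu=(\chi\Lambda^{2s}U)\eta$ and bounded data.

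Finally, let $s=5/4$ and $d=1$. The functions $\chi(\cdot/R)U_1$ are solutions with the same multiplier $m_1$ and with data $R^{-1/2}g_{1/R}(\cdot/R)$. These data are bounded in $L^2$ and tend uniformly to zero as $R\to\infty$. By Mazur's lemma, suitable convex combinations tend to zero in $L^2$. The corresponding combinations of solutions still have multiplier $m_1$, which contradicts (3.6). For $d>1$, multiply such a combination by $\eta(x'/R')$, let $R'\to\infty$, and use (5.1). ∎

**Theorem 5.2.** In case (I) of Assumption 1, let $5/4<\beta<2$. For any $\Omega,T,\alpha,\gamma,y_a,y_b$, there is $\bar y\in L^\infty(Q)$ for which (1.1) has no $L^2$ multiplier.

*Proof.* We first adapt a compactly supported profile to the boundary conditions. Fix a cutoff $\zeta$ in $\Omega$ that equals 1 on a ball. Let $B$ be a much smaller concentric ball, and let $\chi$ be a cutoff in $2B$ equal to 1 on $B$. For bounded $z$ supported in $2B$, the function

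$$
\mathcal Rz=A^{-1}\big[(1-\zeta)\Lambda^\beta z\big]
$$

is smooth in $\Omega$, and $\|\mathcal Rz\|_{L^\infty}\le C|B|\,\|z\|_{L^\infty}$. Given $\phi\in W^{2,\infty}$ supported in $B$, solve $z=\phi+\chi\mathcal Rz$ by a Neumann series, and set $\tilde\phi=z-\mathcal Rz$. Then:

- $\tilde\phi=\phi$ on $B$, and $|\tilde\phi|\le C|B|\,\|\phi\|_{L^\infty}$ elsewhere;
- $A\tilde\phi=\zeta\Lambda^\beta z$ is bounded and compactly supported in $\Omega$;
- $\Lambda^\beta(A\tilde\phi)-\Lambda^{2\beta}\phi$ is bounded.

Take $\phi_1\in C_c^\infty(B)$ with $y_a\le\phi_1\le0$ and $\phi_1=y_a$ on $\frac12B$. Let $\phi_2$ be the solution of Proposition 5.1 for $s=\beta$ and the ball $\frac12B$, scaled so that $\phi_2\le|y_a|$. Let $\mu$ be its multiplier. Choose nonzero cutoffs $\theta_1,\theta_2$ in $(0,T/2)$, with $\theta_1=1$ on $\operatorname{supp}\theta_2$. If $B$ is small enough, then $y_0=\theta_1\tilde\phi_1+\theta_2\tilde\phi_2$ is admissible. It equals $y_a$ wherever $\theta_2\mu>0$.

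Let $\kappa(t)\in[0,1]$ be smooth, equal to 1 for $t\le T-2\varepsilon$ and to 0 for $t\ge T-\varepsilon$. Put $u=\kappa Dy_0$ and $y=Su$. By causality, $y=y_0$ up to time $T-2\varepsilon$. On the remaining interval, (4.2) gives $|y|\le C\varepsilon^\alpha$. So $u$ is feasible for small $\varepsilon$.

We have $u=\sum_i\big(\kappa\,(\mathcal C\theta_i)\tilde\phi_i+\theta_iA\tilde\phi_i\big)$, and all the time factors belong to $C_c^\infty(0,T)$. Mollifying $A\tilde\phi_i$ justifies moving $D$ onto $u$. We obtain a function $b\in L^\infty(Q)$ such that

$$
\langle u,D\varphi\rangle=\int_Q(\theta_2\mu+b)\,\varphi\qquad\text{for all bounded }\varphi\in\operatorname{dom}D .
$$

Set $\bar y=y+\gamma b$. For any feasible pair $(y',u')$,

$$
\langle y-\bar y,y'-y\rangle+\gamma\langle u,u'-u\rangle=\gamma\int_Q\theta_2\mu\,(y'-y_a)\ge0 .
$$

Thus $(y,u)$ is optimal. If (4.3) held, testing it with $D\varphi$ for $\varphi\in C_c^\infty(Q)$ would give $\lambda=-\gamma\theta_2\mu$. This function is not in $L^2(Q)$. ∎

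## 6 Consequences for ADMM

We split off the state bounds as in [23], but keep the state equation inside the first subproblem. Let $J(u)$ be the objective of (1.1) with $y=Su$, let $\Pi$ be the pointwise projection onto $[y_a,y_b]$, and fix $\delta>0$. Starting from $z^0=w^0=0$, the iteration in $L^2(Q)$ is

$$
\begin{aligned}
u^{k+1}&=\operatorname*{arg\,min}_{\tilde u}\Big\{J(\tilde u)+\langle w^k,S\tilde u\rangle+\tfrac1{2\delta}\|S\tilde u-z^k\|^2\Big\},\\
z^{k+1}&=\Pi(Su^{k+1}+\delta w^k),\\
w^{k+1}&=w^k+\tfrac1\delta(Su^{k+1}-z^{k+1}).
\end{aligned}
$$

The argument below is the standard one of [19]. Our contribution is to determine when its hypothesis holds.

**Corollary 6.1.** Under the hypotheses of Theorem 4.1, the sequence $(w^k)$ is bounded in $L^2(Q)$, and

$$
\sum_{k\ge0}\Big(\|Su^{k+1}-z^k\|^2+2\gamma\delta\|u^{k+1}-u\|^2\Big)\le\|y+\delta\lambda\|^2<\infty .
$$

For the problems of Theorem 5.2, the sequence $(w^k)$ is unbounded for every $\delta>0$.

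*Proof.* Put $a=z^k-y$, $b=\delta(w^k-\lambda)$ and $r=Su^{k+1}-z^k$. Since $w^k\in\mathcal N(z^k)$, we have $\langle a,b\rangle\ge0$. The optimality condition for $u^{k+1}$, together with (4.3), gives $\langle a+r,b+r\rangle\le-\gamma\delta\|u^{k+1}-u\|^2$. Hence

$$
\|a+b+r\|^2\le\|a+b\|^2-\|r\|^2-2\gamma\delta\|u^{k+1}-u\|^2 .
$$

The next value of $a+b$ is $a+b+r$. Summation proves the first assertion, since $(z^k)$ is bounded.

The same computation for two orbits shows that the map $z^k+\delta w^k\mapsto z^{k+1}+\delta w^{k+1}$ is nonexpansive on $L^2(Q)$. A nonexpansive map of a Hilbert space with a bounded orbit has a fixed point [8]. At a fixed point $r=0$, and $w$ satisfies (4.3). So $(w^k)$ cannot be bounded when no $L^2$ multiplier exists. ∎

**Remark 6.2.** Suppose that $S$ is replaced by discretizations $S_h$ with $\|S_h-S\|\to0$. By induction, each iterate converges to its counterpart above. Under the hypotheses of Theorem 4.1, a tolerance $\varepsilon\in(0,1)$ in both the residual and the control error is therefore reached within $C\varepsilon^{-2}$ iterations on all sufficiently fine meshes. The constant $C$ is independent of $h$ and $\varepsilon$.

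## 7 Conclusions

For the fractional Laplacian, under Assumption 1, the order $5/4$ separates the problems that always have a square integrable state multiplier from those that need not. The threshold does not depend on the dimension, the time order or the regularization parameter. It comes from thin active sets, which limit the Sobolev regularity of the obstacle problem to the order $5/2$.

Some cases are not covered. At $\beta=5/4$ the estimate (3.6) fails, but we have not decided whether (1.1) always has an $L^2$ multiplier. For sums of Riesz derivatives in two or more dimensions, $\beta_*(d)$ is not computed and is not claimed to be optimal. We have also not treated simultaneous control bounds, or uniform bounds for the exact multipliers of the Grünwald–Letnikov scheme of [23].
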